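# Copula-based conditional quantile estimators and Riemann sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rémillard, Nasri and Bouezmarni showed that the weighted quantile regression estimator and the plug-in estimator of a conditional quantile function, both built from a parametric copula and empirical margins, have the same limiting process. We give an elementary proof: once the sample is sorted, the distribution function defining the first estimator is a normalized Riemann sum for the one defining the second. Besides the usual assumptions of smoothness, positivity and joint asymptotic normality, a condition at the endpoints of the unit interval is needed, as an example shows. We assume that the conditional copula density has bounded variation, locally uniformly in its parameters, and the two distribution functions then differ by $O_P(1/n)$. We also obtain the theorem under the uniform expansion used in the original proof.

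*Keywords:* Conditional quantile, copula, ranks, Riemann sum, weak convergence

## 1. Introduction

The conditional law of a response $Y$ given covariates $\mathbf X$ is determined by the margins and the copula, and this suggests two ways of estimating its quantiles. Noh et al. [5] weight the observed responses by the fitted copula density and take a weighted quantile. Kraus and Czado [3] invert the fitted conditional distribution function. The main result of Rémillard et al. [7, Theorem 3] is that the two estimation errors, as processes indexed by the quantile level, have the same Gaussian limit.

The proof in [7] linearizes the weights in the copula parameter and in all the margins. It then averages each term and introduces an auxiliary weighted empirical process, which cancels after an integration by parts. Weighted estimators have also been studied for censored data by De Backer et al. [1], and for general estimating equations, under Donsker conditions, by Nagler and Vatter [4]. We know of no other proof of the equivalence.

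Our proof uses the fact that the weights depend on the responses through their ranks, so that they are the values of a single density on a regular grid. The two estimators can therefore be compared sample by sample. Under a bounded variation condition, the comparison takes a few lines and involves no probability, no linearization of the weights and no auxiliary process.

The tools are classical. Pointwise and integrated scores are the two usual choices of coefficients for L-statistics [2, 8], the error bound for Riemann sums is in Pólya and Szegő [6, Part II], and the passage from distribution functions to quantiles follows Vervaat [9]. What is new is their use in this problem. We include the proofs, and no result of [7] is used.

Section 2 defines the estimators. Sections 3.1 and 3.2 contain the complete proof under the bounded variation condition. Section 3.3 concerns only the hypotheses. It shows that the expansion invoked in [7] can replace our condition, so that no case covered by the original proof is lost, and that the theorem can fail if neither is assumed.

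## 2. Estimators of the conditional quantile function

### 2.1. The model

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf X)$, with continuous margins $F_0$ and $\mathbf F=(F_1,\dots,F_d)$, and with copula density $c_{\theta_0}$ in a parametric family. Fix $\mathbf x$ with $\mathbf F(\mathbf x)\in(0,1)^d$. We treat the copula parameter and the conditioning value as a single parameter $\eta=(\theta,\mathbf v)$, and write

$$
\mathfrak c_\eta(u)=\frac{c_\theta(u,\mathbf v)}{\int_0^1c_\theta(z,\mathbf v)\,dz},\qquad 
\mathcal C_\eta(u)=\int_0^u\mathfrak c_\eta(z)\,dz .
$$

The subscript is dropped at the true value $\eta_0=(\theta_0,\mathbf F(\mathbf x))$. Given $\mathbf X=\mathbf x$, the response has distribution function $\mathcal C\circ F_0$. Its quantile function is $Q=F_0^{-1}\circ\Gamma$, where $\Gamma=\mathcal C^{-1}$.

### 2.2. Weighted and plug-in estimators

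Let $F_{n0}$ and $\mathbf F_n$ be the empirical margins, with denominator $m=n+1$. Let $\theta_n$ be an estimator of $\theta_0$, and put $\eta_n=(\theta_n,\mathbf F_n(\mathbf x))$. With $U_i=F_0(Y_i)$ and $D_n(u)=m^{-1}\sum_{i=1}^n\mathbb I(U_i\le u)$, we have $F_{n0}=D_n\circ F_0$. Define

$$
G_n(u)=\frac{\sum_{i=1}^n\mathbb I(U_i\le u)\,\mathfrak c_{\eta_n}\{D_n(U_i)\}}{\sum_{i=1}^n\mathfrak c_{\eta_n}\{D_n(U_i)\}},
\qquad 
\tilde G_n(u)=\mathcal C_{\eta_n}\{D_n(u)\}.
$$

If the denominator vanishes, set $G_n=\tilde G_n$. Under our assumptions this has probability tending to zero. The weighted quantile regression estimator and the semiparametric plug-in estimator are the quantile functions of $G_n\circ F_0$ and $\tilde G_n\circ F_0$, namely

$$
Q_{n,wqr}=F_0^{-1}\circ G_n^{-1},\qquad Q_{n,sp}=F_0^{-1}\circ\tilde G_n^{-1},
$$

where $K^{-1}(\alpha)=\inf\{u:K(u)\ge\alpha\}$.

## 3. Asymptotic behavior of the two estimators

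Write $\|\cdot\|$ for the supremum norm, $\rightsquigarrow$ for convergence in law, and a prime for the derivative in $u$. Convergence in $D(0,1)$ means convergence in $D([a,b])$ for every $[a,b]\subset(0,1)$. Put $\delta_n=\eta_n-\eta_0$ and

$$
\mathbb D_n(u)=n^{1/2}\{D_n(u)-u\},\qquad \mathbb G_n=n^{1/2}(G_n-\mathcal C),\qquad \tilde{\mathbb G}_n=n^{1/2}(\tilde G_n-\mathcal C).
$$

We take the following assumptions from the setting of [7, Section 3]. Here $N$ is a closed ball centered at $\eta_0$.

* **(A1)** $F_0$ has a continuous positive density $f_0$ on $\mathbb R$, and $\mathfrak c>0$ on $(0,1)$.
* **(A2)** For $\eta\in N$, $\mathfrak c_\eta$ is continuously differentiable on $(0,1)$. The gradient $\nabla_\eta\mathcal C_\eta(u)$ is continuous on $[0,1]\times N$.
* **(A3)** $(\mathbb D_n,n^{1/2}\delta_n)$ converges in law to a centered Gaussian pair $(\mathbb D,\Delta)$.

The process $\mathbb D$ is a Brownian bridge, and $\Delta$ is the vector $(\boldsymbol\Theta,\mathbb B(\mathbf v))$ of [7]. Let $\dot{\mathcal C}$ be the gradient in (A2) at $\eta_0$, and let $h=f_0\cdot(\mathfrak c\circ F_0)$ be the conditional density of $Y$.

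Some control of the density near $u=0$ and $u=1$ is also required (Example 1 below). We use the following condition.

* **(B)** The total variation $V(\eta)=\int_0^1|\mathfrak c_\eta'(u)|\,du$ is bounded on $N$.

In [7], the control enters during the proof, through a Taylor expansion of $\mathfrak c_\eta(u)$ that is taken to be uniform on $[0,1]$. That expansion is justified when $\mathfrak c_\eta(u)$ is continuously differentiable on $[0,1]\times N$, and then (B) holds trivially. The case where the expansion is simply postulated is covered by Proposition 1.

### 3.1. Comparison for a fixed sample

For $0\le k\le n$, put

$$
t_k=\frac km,\qquad S_k=\frac1m\sum_{j=1}^k\mathfrak c_{\eta_n}(t_j),\qquad e_n=\max_{0\le k\le n}|S_k-\mathcal C_{\eta_n}(t_k)|.
$$

**Lemma 1.** *For every sample with distinct $U_1,\dots,U_n$ and $\eta_n\in N$, under (A2),*

$$
\|G_n-\tilde G_n\|\;\le\;2e_n+1-\mathcal C_{\eta_n}(t_n)\;\le\;\frac{1+3V(\eta_n)}{n+1}. \tag{1}
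$$

*Proof.* The order statistics satisfy $D_n(U_{(j)})=t_j$. So if exactly $k$ of the $U_i$ are at most $u$, then

$$
G_n(u)=S_k/S_n,\qquad \tilde G_n(u)=\mathcal C_{\eta_n}(t_k).
$$

Since $0\le S_k\le S_n$, we have $|S_k/S_n-S_k|\le|1-S_n|\le e_n+1-\mathcal C_{\eta_n}(t_n)$. This gives the first inequality.

On $(t_{j-1},t_j]$, the function $\mathfrak c_\eta$ differs from $\mathfrak c_\eta(t_j)$ by at most its variation on that interval. Integrating and summing over $j$,

$$
\Big|\frac1m\sum_{j=1}^k\mathfrak c_\eta(t_j)-\mathcal C_\eta(t_k)\Big|\le\frac{V(\eta)}m. \tag{2}
$$

Also $\mathfrak c_\eta\le1+V(\eta)$, because a density on $(0,1)$ has infimum at most $1$. Hence $1-\mathcal C_\eta(t_n)\le\{1+V(\eta)\}/m$, and the second inequality follows. ∎

### 3.2. Convergence of the estimators

The next statement contains the conclusions of Theorems 2 and 3 of [7].

**Theorem 1.** *Assume (A1)–(A3) and (B). Then $\mathbb G_n$ and $\tilde{\mathbb G}_n$ converge jointly in $D([0,1])$ to the same continuous centered Gaussian process*

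$$
\mathbb G=\Delta^\top\dot{\mathcal C}+\mathfrak c\,\mathbb D .
$$

*The processes $n^{1/2}(Q_{n,wqr}-Q)$ and $n^{1/2}(Q_{n,sp}-Q)$ converge jointly in $D(0,1)$ to the same process*

$$
\mathbb Q(\alpha)=-\frac{\mathbb G\{\Gamma(\alpha)\}}{h\{Q(\alpha)\}}.
$$

*Consequently, for either estimator $Q_n$ and every $[a,b]\subset(0,1)$, $n^{1/2}\sup_{[a,b]}|Q_n-Q|\rightsquigarrow\sup_{[a,b]}|\mathbb Q|$.*

*Proof.* Since $V(\eta_0)<\infty$, the density $\mathfrak c$ extends continuously to $[0,1]$. With probability tending to one, $\eta_n\in N$, and the mean value theorem gives

$$
\tilde{\mathbb G}_n(u)=n^{1/2}\delta_n^\top\,\nabla_\eta\mathcal C_{\eta^*}\{D_n(u)\}+\mathfrak c(u^*)\,\mathbb D_n(u),
$$

with $\eta^*$ between $\eta_0$ and $\eta_n$, and $u^*$ between $u$ and $D_n(u)$. By uniform continuity and (A3),

$$
\tilde{\mathbb G}_n=n^{1/2}\delta_n^\top\dot{\mathcal C}+\mathfrak c\,\mathbb D_n+o_P(1)\rightsquigarrow\mathbb G .
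$$

Lemma 1 gives $\|\mathbb G_n-\tilde{\mathbb G}_n\|=O_P(n^{-1/2})$, which proves the first assertion.

Now let $K_n$ be either $G_n$ or $\tilde G_n$, and put $\mathbb K_n=n^{1/2}(K_n-\mathcal C)$ and $\gamma_n=K_n^{-1}(\alpha)$. All estimates below are uniform in $\alpha\in[a,b]$. With probability tending to one, $K_n(0)<a\le b<K_n(1)$. Then $K_n(\gamma_n-)\le\alpha\le K_n(\gamma_n)$, that is,

$$
-\mathbb K_n(\gamma_n)\le n^{1/2}\{\mathcal C(\gamma_n)-\alpha\}\le-\mathbb K_n(\gamma_n-). \tag{3}
$$

Thus $\mathcal C(\gamma_n)=\alpha+O_P(n^{-1/2})$, and so $\gamma_n=\Gamma(\alpha)+o_P(1)$. Since $\mathbb K_n$ has a continuous limit, both outer terms in (3) equal $-\mathbb K_n\{\Gamma(\alpha)\}+o_P(1)$.

The estimator is $Q_n(\alpha)=F_0^{-1}(\gamma_n)=Q\{\mathcal C(\gamma_n)\}$, and $Q$ has the continuous derivative $1/(h\circ Q)$ on $(0,1)$. Therefore

$$
n^{1/2}\{Q_n(\alpha)-Q(\alpha)\}=-\frac{\mathbb K_n\{\Gamma(\alpha)\}}{h\{Q(\alpha)\}}+o_P(1).
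$$

The remaining assertions follow from the continuous mapping theorem. ∎

### 3.3. The condition at the endpoints

Nothing in this subsection is needed for Theorem 1. Its purpose is to compare (B) with the property used in the proof in [7], which reads as follows in our notation.

* **(R)** The gradient $\dot{\mathfrak c}=\nabla_\eta\mathfrak c_\eta|_{\eta_0}$ is integrable, $\int_0^u\dot{\mathfrak c}=\dot{\mathcal C}(u)$, and $\sup_{0<u<1}|r_n(u)|=o_P(n^{-1/2})$, where

$$
r_n(u)=\mathfrak c_{\eta_n}\{D_n(u)\}-\mathfrak c(u)-\mathfrak c'(u)\{D_n(u)-u\}-\delta_n^\top\dot{\mathfrak c}(u).
$$

The bound on $r_n$ is stated at the start of that proof. The conditions on $\dot{\mathfrak c}$ are used when its empirical averages are replaced by $\dot{\mathcal C}$.

**Proposition 1.** *Assume (A1)–(A3) and (R). Then, for some constant $M$,*

$$
|\mathfrak c'(u)|\le M\{u(1-u)\}^{-1/2},\qquad 0<u<1, \tag{4}
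$$

*so $\mathfrak c$ is bounded and $V(\eta_0)<\infty$. Moreover, all the conclusions of Theorem 1 hold.*

*Proof.* Put $g(u)=\mathfrak c(u)-u\mathfrak c'(u)$. The event $\{U_{(1)}>1/n\}$ has probability tending to $1/e$, and on it $D_n=0$ on $(0,1/n]$. For each large $n$, by (R) and (A3), some outcome in this event provides a number $a_n$ and a vector $w_n=O(n^{-1/2})$ such that

$$
|g+w_n^\top\dot{\mathfrak c}-a_n|\le n^{-1/2}\quad\text{on }(0,1/n].
$$

The vectors $w$ for which $g+w^\top\dot{\mathfrak c}$ is bounded near $0$ form an affine subspace $W$. It contains $w_n\to0$, so it contains $0$. Hence $W$ is linear, and $w^\top\dot{\mathfrak c}$ is bounded near $0$ for each $w\in W$. Expanding $w_n$ in a basis of $W$ shows that $w_n^\top\dot{\mathfrak c}=O(n^{-1/2})$ uniformly on a fixed neighborhood of $0$.

The oscillation of $g$ on $(0,1/n]$ is therefore $O(n^{-1/2})$, so $g(u)=\ell+O(u^{1/2})$ for some $\ell$. Integrating $\{(\mathfrak c-\ell)/u\}'=(\ell-g)/u^2$ over $[u,1/2]$ gives $\mathfrak c(u)=\ell+O(u^{1/2})$. Thus $\mathfrak c'=(\mathfrak c-g)/u=O(u^{-1/2})$.

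Near $1$, use the event $\{U_{(n)}<1-1/n\}$ and the variable $1-u$. There $D_n=1-1/m$, which adds the term $\mathfrak c'/m$ to $r_n$. After appending $\mathfrak c'$ to $\dot{\mathfrak c}$ and $-1/m$ to $w_n$, the argument is the same. This proves (4).

The proof of Theorem 1 needs (B) only to ensure that $V(\eta_0)<\infty$ and $\|G_n-\tilde G_n\|=o_P(n^{-1/2})$. It remains to check the latter. Taking $u=U_{(j)}$ in (R),

$$
\mathfrak c_{\eta_n}(t_j)=\mathfrak c(t_j)+\delta_n^\top\dot{\mathfrak c}(U_{(j)})-(t_j-U_{(j)})\,\rho(U_{(j)},t_j)+r_n(U_{(j)}), \tag{5}
$$

where $\rho(u,t)=\int_0^1[\mathfrak c'\{u+\lambda(t-u)\}-\mathfrak c'(u)]\,d\lambda$.

By concavity, $z=u+\lambda(t-u)$ satisfies $z(1-z)\ge(1-\lambda)u(1-u)$. So (4) gives $|\rho(u,t)|\le3M\{u(1-u)\}^{-1/2}$ for all $t\in(0,1)$. By dominated convergence,

$$
E\sup_{t\in(0,1),\,|t-U_1|\le n^{-1/3}}|\rho(U_1,t)|\to0 .
$$

Since $\max_j|t_j-U_{(j)}|=O_P(n^{-1/2})$, Markov's inequality shows that the third term on the right of (5) has average absolute value $o_P(n^{-1/2})$.

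Now sum (5) over $j\le k$ and divide by $m$. Apply (2) to the first term, and the Glivenko–Cantelli theorem with the integrable weight $\dot{\mathfrak c}$ to the second. Uniformly in $k$,

$$
S_k=\mathcal C(t_k)+\delta_n^\top\dot{\mathcal C}(t_k)+o_P(n^{-1/2})=\mathcal C_{\eta_n}(t_k)+o_P(n^{-1/2}),
$$

the last step by (A2). Hence $e_n=o_P(n^{-1/2})$. Since $\mathfrak c$ is bounded and $\dot{\mathcal C}(1)=0$, the case $k=n$ also gives $1-\mathcal C_{\eta_n}(t_n)=o_P(n^{-1/2})$. The first inequality in (1) completes the proof. ∎

**Remark 1.** Condition (B) covers standard models that (R) excludes. For the bivariate Clayton copula with $\theta>0$,

$$
\mathfrak c_\eta(u)=(1+\theta)(uv)^\theta\{u^\theta+v^\theta-(uv)^\theta\}^{-2-1/\theta}.
$$

This is a smooth function of $(s,\eta)\in[0,1]\times N$, where $s=u^\theta$. Total variation is unchanged by this change of variable, so (B) holds. But $\mathfrak c'(u)$ is of exact order $u^{\theta_0-1}$ at $0$, so (4), and with it (R), fails when $\theta_0<1/2$.

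**Example 1.** Smoothness on the open interval is not enough for Theorem 1, even when the density is bounded. Let $\chi\not\equiv0$ be a smooth function with values in $[0,1]$ and compact support in $(1,2)$. Define

$$
\varphi(u)=\sum_{l\ge2}\chi(2^lu)\cos(2\pi8^lu),\qquad 0<u\le1/2,
$$

and extend it by $\varphi(1-u)=-\varphi(u)$. Then $\varphi$ is smooth on $(0,1)$, $|\varphi|\le1$ and $\int_0^1\varphi=0$. Hence

$$
c_\theta(u,v)=1+\theta(1-2v)\varphi(u),\qquad|\theta|<1,
$$

is a bounded positive copula density. Take normal margins, $\eta_0=(1/2,1/4)$, and any $\theta_n$ satisfying (A3), for instance $\theta_n=\theta_0$. Assumptions (A1) and (A2) hold.

Let $m=8^l$ and $t_k=2^{1-l}$. Only terms of index at least $l$ contribute to $\varphi$ on $(0,t_k]$, and their cosines equal $1$ at every grid point. Thus

$$
\frac1m\sum_{j\le k}\varphi(t_j)\ge8^{-l}\sum_j\chi(j/4^l)\sim m^{-1/3}\int\chi ,
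$$

whereas an integration by parts in each term gives $\int_0^{t_k}\varphi=O(1/m)$. By antisymmetry, $S_n=n/m$. So along this subsequence, with probability tending to one, $\|G_n-\tilde G_n\|$ exceeds a positive multiple of $n^{-1/3}$. Since $\mathcal C_\eta(u)$ is Lipschitz in $(u,\eta)$, we have $\|\tilde{\mathbb G}_n\|=O_P(1)$. It follows that $\mathbb G_n$ is not tight.

## 4. Conclusion

With empirical margins, the weighted estimator sums the fitted conditional copula density over a regular grid, and the plug-in estimator integrates the same density. Under (A1)–(A3) and (B), the resulting distribution functions differ by $O_P(1/n)$, which is negligible next to the sampling error. This is why the two quantile processes have the same limit. The limit theorem also holds under the expansion used in [7], and it can fail when no condition is imposed at the endpoints.
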